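# Congested Bandits: Minimax Regret via Pooled Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a congested bandit, the mean reward of each of $K$ arms is a non-increasing function of how often that arm was used in the last $\Delta$ steps. The best known bound on the policy regret, due to Awasthi, Bhatia, Gollapudi and Kollias, is $\tilde O(\sqrt{K\Delta T}+K\Delta^2)$. We give an algorithm whose regret at every horizon is
$$\tilde O\Big(\sqrt{\big(K+\Delta\min\{K,\Delta\}\big)\,T}\Big).$$
This removes the additive term and lowers the leading term polynomially when $K\gg\Delta$. We also prove a matching lower bound for all $K$ and $\Delta$, once $T$ is polynomially large. In particular, for $K\ge\Delta^2$, congested bandits have the same minimax regret as ordinary bandits, up to logarithms.

## 1 Introduction

Many bandit problems involve resources that degrade with use and recover with rest. A road slows down when many drivers are sent along it, and a song loses appeal when it is repeated. A good learner must then compete with the best sequence of actions, which can be far better than any single action.

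Awasthi et al. (2022) introduced congested bandits to model this effect. An arm's mean reward is multiplied by an unknown, non-increasing function of the number of its plays in a window of length $\Delta$. Their main theorem bounds the policy regret of an optimistic algorithm by
$$\tilde O\big(\sqrt{K\Delta T}+K\Delta^2\big). \tag{1}$$
The first term pays for learning a reward for each pair of an arm and a count. The second pays $\Delta$ for each of about $K\Delta$ changes of policy, and it dominates until $T\approx K\Delta^3$. The bound was known to be tight for constant $\Delta$.

**Our contributions.** We determine the joint dependence on $K$ and $\Delta$. Theorem 1 replaces (1) by
$$\tilde O\Big(\min\big\{\sqrt{K\Delta T},\ \sqrt{KT}+\Delta\sqrt T\big\}\Big),$$
with no additive term and no condition on $T$. The leading term improves by a factor of up to $\sqrt\Delta$. Regret becomes sublinear at $T\approx K+\Delta\min\{K,\Delta\}$, where (1) needs $T\approx K\Delta^2$. Theorem 2 shows that the new rate is optimal up to logarithms at polynomially large horizons.

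Both gains come from the monotonicity of congestion. It is part of the model of Awasthi et al., but their analysis does not use it.

**Related work.** Without monotonicity the problem is the tallying bandit of Malik et al. (2022), who prove an $\tilde\Omega(\sqrt{K\Delta T})$ lower bound for that larger class. Theorem 1 therefore separates the two models. Malik et al. (2023) record $\tilde O(\sqrt{K\Delta T})$ as the best known rate for congested bandits. They obtain an additive dependence on the window when repeating one arm is optimal, which congestion typically prevents. The bound of Liu and Jia (2026) for linear bandits with memory gives $\tilde O(K\Delta\sqrt T+K\Delta^2)$ here. Rotting bandits admit $\tilde O(\sqrt{KT})$ regret (Seznec et al., 2019), but their arms never recover.

We use several known tools. Elimination of cyclic policies appears in Malik et al. (2022). Exploring with a mixture that maximizes a sum of log-occupancies is a Kiefer–Wolfowitz design, used in reinforcement learning by Zhang et al. (2022). Our rule for accepting and rejecting arms follows top-arm identification (Bubeck et al., 2013). The last step of the lower bound is the change of measure of Auer et al. (2002).

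## 2 Congested multi-armed bandits

**Protocol.** There are $K\ge2$ arms and a known window $\Delta\ge1$. Put $m=\Delta+1$. The *level* $j_t\in[m]$ of the play at step $t$ is the number of occurrences of $a_t$ in $a_{t-\Delta},\dots,a_t$. A play at level 1 is *fresh*.

The learner observes $r_{a_t}(j_t)+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables. Each *profile* $r_a:[m]\to[0,1]$ is unknown and non-increasing. In the notation of Awasthi et al., $r_a(j)=\mu_a f_{\sf cong}(a,j-1)$. The initial history is arbitrary.

**Policy regret.** We compare with all action sequences:
$$\mathfrak R_T=\max_{a'_1,\dots,a'_T}\sum_{t=1}^T r_{a'_t}(j'_t)-\sum_{t=1}^T\big(r_{a_t}(j_t)+\epsilon_t\big).$$
This is at least the regret against stationary policies that is bounded in (1). Our lower bound holds for both notions.

**Cycles.** Histories in $[K]^\Delta$ form a directed graph, with one outgoing edge per arm. A periodic schedule is a closed walk in this graph. Its *frequency vector* $x$ records the fraction $x(a,j)$ of steps that play arm $a$ at level $j$. All such vectors lie in the convex hull $\mathcal P$ of the vectors of simple cycles. Define
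$$\rho=\max_{x\in\mathcal P}\langle x,r\rangle,\qquad \operatorname{sub}(x)=\rho-\langle x,r\rangle .$$
Any walk can be closed in $\Delta$ further steps. Hence
$$\text{any $t$ consecutive steps have total mean reward at most }\rho t+m. \tag{2}$$
The *shortfall* of $t$ steps is $\rho t$ minus their total mean reward. For a confidence $\delta\in(0,1)$, write $\ell=\log(KmT/\delta)$. The letter $C$ denotes absolute constants.

### 2.1 PACE: pooled arms and cycle elimination

**Probing a mixture.** The basic operation is $\mathrm{Probe}(x,\theta)$, for $x\in\mathcal P$ and $\theta\in(0,1)$. Write $x$ as a mixture of simple cycles, and set
$$H=\lceil m/\theta\rceil,\qquad n=\lceil 10^4K\ell/\theta\rceil .$$
The probe runs $n$ independent episodes. Each draws a cycle from the mixture and a uniform starting point, plays the cycle's actions for $m+H$ steps, and keeps the last $H$ observations. The probe returns confidence bands $L,U$ for $r$, constructed in Appendix A.1.

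**Eliminating cycles.** A probe gives bands that are accurate on average under $x$. A logarithmic number of probes gives accuracy under every surviving mixture.

> **Algorithm 1 (cycle elimination).** Set $\mathcal C=\mathcal P$ and $I=\lceil\log_2(Km)\rceil$. For phases $p=1,2,\dots$:
>
> 1. Set $\eta=2^{-p}$, $\theta=\eta/(2I)$ and $\hat r=0$. Let $S$ be the set of coordinates that do not vanish identically on $\mathcal C$.
> 2. Repeat $I$ times:
>    - Choose $x\in\arg\max_{x\in\mathcal C}\sum_{s\in S}\log x_s$, and obtain $(L,U)$ from $\mathrm{Probe}(x,\theta)$.
>    - Let $S'=\{s\in S:x_s(U_s-L_s)\le2\theta/|S|\}$. Set $\hat r_s=U_s$ on $S'$, and remove $S'$ from $S$.
> 3. Keep in $\mathcal C$ only those $y$ with $\langle y,\hat r\rangle\ge\max_{x\in\mathcal C}\langle x,\hat r\rangle-\eta$.

**Pooling arms.** Only the $2m$ arms with the largest fresh rewards are ever needed. Arms close to the cutoff are hard to classify, but they are nearly interchangeable. Playing $m$ or more of them in rotation keeps them all fresh, so together they imitate a single arm with no congestion.

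> **Algorithm 2 (PACE).** If $K\le3m$, run Algorithm 1. Otherwise set $\mathcal A=\emptyset$, $\mathcal B=[K]$ and $\nu=1$. For stages $i=0,1,\dots$:
>
> 1. If $|\mathcal B|<m$, run Algorithm 1 on $\mathcal A\cup\mathcal B$ for all remaining steps.
> 2. Otherwise restart Algorithm 1 on $\mathcal A$ and one virtual arm with constant profile $\nu$. When it selects the virtual arm, play the next arm of $\mathcal B$ in rotation and report a simulated $\mathcal N(\nu,1)$ reward.
> 3. Ignoring the first $m$ steps of the stage, stop when each $b\in\mathcal B$ has $4^i$ real observations. Let $\hat\mu_b$ be their mean, and put $w_i=2^{-i}\sqrt{8\ell}$.
> 4. Let $\hat\lambda$ be the $(2m-|\mathcal A|)$-th largest $\hat\mu_b$. Move arms with $\hat\mu_b>\hat\lambda+2w_i$ from $\mathcal B$ to $\mathcal A$. Discard those with $\hat\mu_b<\hat\lambda-2w_i$. Set $\nu$ to $\hat\lambda+3w_i$, clipped to $[0,1]$.

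### 2.2 Regret analysis for PACE

**Theorem 1 (Regret bound for PACE).** *For all $K\ge2$, $\Delta\ge1$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathfrak R_T\le C\,\ell^{5/2}\sqrt{\big(K+\Delta\min\{K,\Delta\}\big)\,T}.$$

Up to logarithms, this is never larger than (1). It is smaller whenever $K\gg\Delta$ or $T\ll K\Delta^3$. The proof is in Appendix A and has three steps.

**One probe.** A probe changes policy only $\tilde O(K/\theta)$ times, so it may never visit some levels. Monotonicity brackets their rewards between those of levels it does visit.

**Lemma 1.** *With probability at least $1-e^{-4\ell}$, the output of $\mathrm{Probe}(x,\theta)$ satisfies $L\le r\le U$ and $\langle x,U-L\rangle\le\theta$, and every initial segment of the probe has shortfall at most $nH(2\operatorname{sub}(x)+4\theta)$.*

**One run of elimination.** Each probe settles at least half of the remaining coordinates, for all surviving mixtures at once.

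**Lemma 2.** *If its probes satisfy Lemma 1, the first $t$ steps of Algorithm 1 have shortfall at most $C\ell^2\sqrt{Kmt}$, for every $t$.*

**The pool.** PACE calls Algorithm 1 on at most $3m$ arms, at most $C\ell$ times. Simulating the virtual arm costs $\tilde O(\sqrt{KT})$.

## 3 A matching lower bound

**Theorem 2 (Minimax lower bound).** *Let $K\ge2$, $\Delta\ge1$ and $T\ge\max\{K,(\Delta+1)^{32}\}$. For every algorithm there are non-increasing profiles for which*
$$\mathbb E\,\mathfrak R_T\ge C^{-1}\sqrt{\big(K+\Delta\min\{K,\Delta\}\big)\,T}.$$

Without monotonicity, one can make all rewards equal and raise a single entry. Here an entry past the first can be raised only where the profile strictly decreases. But a decreasing profile rewards spreading the load, which tends to make high levels suboptimal. The main task is to make many high levels optimal at once.

**Proposition 1 (Many optimal levels).** *There are absolute constants $\alpha>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $K\ge2$. There are non-increasing profiles $g_a:[m]\to[-10m^{14},10m^{14}]$ and a set $\mathcal J$ of pairs, with $\alpha m\min\{K,m\}\le|\mathcal J|\le m^2$, such that each $(a,j)\in\mathcal J$:*

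- *has $j\ge2$ and $g_a(j-1)\ge g_a(j)+1$;*
- *has frequency at least $\alpha$ in some periodic schedule of maximum average reward.*

The construction uses fifteen high-value arms, called *walls*. Their profiles force a rigid timetable with two free parameters. The remaining steps go to *candidate* arms. The first parameter decides which candidate should carry nearly all of that load, and the second decides the level at which it does so. Appendix B gives the proofs.

## 4 Discussion

Theorems 1 and 2 identify the minimax regret of congested bandits, up to logarithms, for all $K$ and $\Delta$ at polynomially large horizons. When $K\ge\Delta^2$, the classical bandit lower bound already matches Theorem 1 for every $T\ge K$.

Some questions remain. For $K<\Delta^2$ we do not determine the rate at short horizons. The constant and the horizon in Theorem 2 are very large and have not been optimized. For $K\le\Delta$ and long horizons, (1) has fewer logarithmic factors than Theorem 1. Finally, PACE plans over the exponentially large history graph, as does the algorithm of Awasthi et al.

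## A Proofs for the upper bound

### A.1 Proof of Lemma 1

**Cells.** Put $\beta=\theta/(8K)$ and fix an arm $a$. Each level with $x(a,j)\ge\beta$ forms a cell by itself. Cut the other levels, in increasing order, into cells $G_1,\dots,G_q$ of mass in $[\beta,2\beta)$. This leaves a remainder $G_{q+1}$ of mass below $\beta$, which is not a cell. Over all arms there are at most $Km$ cells.

In each episode, the fraction of kept observations that fall in a cell $G$ lies in $[0,1]$ and has mean $x(G)$. By Chernoff's bound, $G$ receives at least $nHx(G)/2$ observations, except with probability $e^{-n\beta/8}\le e^{-6\ell}$.

The probe's actions do not depend on its observations. So, except with further probability $2e^{-6\ell}$, the cell's empirical mean $\hat\mu_G$ is within
$$\varepsilon_G=\sqrt{24\ell/(nHx(G))}$$
of a convex combination $\mu_G$ of the rewards in $G$. Assume these events for all cells.

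**Bands.** For a level of mass at least $\beta$, use $\hat\mu_G\pm\varepsilon_G$. For a level in $G_i$, with $1\le i\le q+1$, use
$$U=\hat\mu_{i-1}+\varepsilon_{i-1},\qquad L=\hat\mu_{i+1}-\varepsilon_{i+1}.$$
Here index $0$ has mean $1$, indices above $q$ have mean $0$, and these boundary indices have radius $0$. Monotonicity gives $L\le r\le U$ and $\mu_0\ge\mu_1\ge\cdots$.

The sum $\sum_i(\mu_{i-1}-\mu_{i+1})$ is at most $2$, and each $G_i$ has mass below $2\beta$. Summing over arms and applying Cauchy–Schwarz,
$$\langle x,U-L\rangle\le4K\beta+8\sum_Gx(G)\varepsilon_G\le\frac\theta2+8\sqrt{\frac{24Km\ell}{nH}}\le\theta .$$

**Shortfall.** For an episode, let $Y$ be $m$ plus the shortfall of its last $H$ steps. By (2), $Y\in[0,2H]$, and every initial segment of the episode has shortfall at most $m+Y$. The variables $Y$ are independent, with mean $H\operatorname{sub}(x)+m$. Chernoff's bound gives
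$$\textstyle\sum Y\le2n(H\operatorname{sub}(x)+m)+12H\ell,$$
except with probability $e^{-6\ell}$. The stated bound follows from $m\le\theta H$ and $12\ell\le n\theta$. The total failure probability is at most $(3Km+1)e^{-6\ell}\le e^{-4\ell}$. ∎

### A.2 Proof of Lemma 2

Consider one iteration with $S\ne\emptyset$. The set $\mathcal C$ is compact and convex, so the maximizer $x$ exists and is positive on $S$. First-order optimality gives
$$\sum_{s\in S}y_s/x_s\le|S|\qquad\text{for all }y\in\mathcal C.$$
Therefore $\sum_{s\in S'}y_s(U_s-L_s)\le2\theta$ for all $y\in\mathcal C$. Since $\langle x,U-L\rangle\le\theta$, fewer than half of the coordinates of $S$ lie outside $S'$. After $I$ iterations $S$ is empty, and
$$0\le\langle y,\hat r-r\rangle\le2I\theta=\eta\qquad\text{for all }y\in\mathcal C.$$
Step 3 thus keeps every optimal vector, and each survivor has $\operatorname{sub}(y)\le2\eta$. All mixtures probed in phase $p$ consequently have $\operatorname{sub}(x)\le4\cdot2^{-p}$.

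Put $W=Km\ell I^3$. Phase $p$ lasts between $4W4^p$ and $CW4^p$ steps. By Lemma 1, each of its initial segments has shortfall at most $CW2^p$. If step $t$ lies in a phase $p\ge2$, then $t\ge W4^p$, and the total shortfall is at most $CW2^p\le C\sqrt{Wt}$. In phase 1 it is at most $\min\{t,CW\}\le C\sqrt{Wt}$. Finally, $I\le C\ell$. ∎

### A.3 Proof of Theorem 1

All calls to Algorithm 1 use the same value of $\ell$. At most $T$ probes begin. For the analysis, complete any interrupted probe on its own instance with independent noise.

Assume that every probe satisfies Lemma 1, that every pool average has noise at most $w_i$ in absolute value, and that $-\sum_t\epsilon_t\le\sqrt{2T\ell}$. These events fail with total probability at most $3KTe^{-4\ell}+e^{-\ell}\le\delta$.

By (2), the comparator earns at most $\rho T+\min\{m,T\}\le\rho T+\sqrt{mT}$. It remains to bound the shortfall. For $K\le3m$ this is Lemma 2, so let $K>3m$.

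**The best $2m$ arms suffice.** Let $\mathcal A^*$ consist of $2m$ arms with the largest values $r_a(1)$, and let $\lambda$ be the smallest of these values. Suppose a sequence plays an arm outside $\mathcal A^*$ at step $t$. Only $2m-2$ other steps lie in $(t-m,t+m)$, so some arm of $\mathcal A^*$ is absent from them. Playing that arm at $t$ earns at least as much and raises no other level. Repeating this exchange and letting the length grow shows that $\mathcal A^*$ alone has optimal average reward $\rho$.

**The pool is accurate.** When $|\mathcal B|\ge m$, every pool play after the first $m$ steps of a stage is fresh. Hence $|\hat\mu_b-r_b(1)|\le w_i$.

We claim that every accepted arm has $r_a(1)>\lambda$ and every discarded arm has $r_a(1)<\lambda$. If this holds before a stage, then $|\mathcal A|<2m$ and $\mathcal A\subseteq\mathcal A^*\subseteq\mathcal A\cup\mathcal B$. So $\lambda$ is the $(2m-|\mathcal A|)$-th largest fresh reward in $\mathcal B$, which gives $|\hat\lambda-\lambda|\le w_i$. Step 4 then preserves the claim. It also ensures
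$$\nu-6w_i\le r_b(1)\le\nu\qquad\text{for every }b\text{ remaining in }\mathcal B. \tag{3}$$

**Summing over stages.** The virtual arm dominates every pool arm at every level. So each instance given to Algorithm 1 has optimal average reward at least $\rho$, and it has at most $3m$ arms.

Let stage $i$ last $T_i$ steps. By Lemma 2 and (3), its shortfall is at most
$$C\ell^2m\sqrt{T_i}+\min\{m,T_i\}+C2^{-i}\sqrt\ell\,\min\{T_i,K4^i\}\le C\ell^2\sqrt{(K+m^2)T_i}.$$
For stage 0 we used that a pool play loses at most 1. A completed stage $i$ has at least $4^i$ steps, so there are at most $C\ell$ stages. Cauchy–Schwarz finishes the proof. ∎

## B Proofs for the lower bound

### B.1 Proof of Theorem 2

For $K\ge2$ and $T\ge K-1$, every algorithm has expected regret at least $\frac1{27}\sqrt{(K-1)T}$ on some unit-variance Gaussian bandit with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 15.2). Constant profiles therefore give the term $\sqrt{KT}$. They also settle the theorem when $m$ is bounded.

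Let $m$ be large, and take Proposition 1 as given. Put $r=\frac12+g/(40m^{14})$, which has the same optimal schedules as $g$. Let $\rho$ be its optimal average reward, and set
$$\varepsilon=\tfrac\alpha2\sqrt{|\mathcal J|/T}\le1/(40m^{14}).$$
For $s\in\mathcal J$, let $r^s$ be $r$ with entry $s$ raised by $\varepsilon$. Its profiles are non-increasing and take values in $(0,1]$.

Let $N_s$ count the plays of pair $s$. Choose $s$ with $\mathbb E_rN_s\le T/|\mathcal J|\le\alpha T/4$. The divergence between the laws of the interaction under $r$ and $r^s$ is $\varepsilon^2\mathbb E_rN_s/2\le\alpha^2/8$. Pinsker's inequality gives $\mathbb E_{r^s}N_s\le\alpha T/2$. By (2), the learner's expected reward under $r^s$ is at most $\rho T+m+\alpha\varepsilon T/2$.

Under $r^s$, an optimal simple cycle has average reward at least $\rho+\alpha\varepsilon$. A stationary policy reaches it within $m$ steps and then follows it. An incomplete lap falls short by at most $m$, by (2) applied to the rest of that lap. This policy therefore earns at least $(\rho+\alpha\varepsilon)T-2m$. The expected regret is at least
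$$\tfrac{\alpha^2}4\sqrt{|\mathcal J|T}-3m,$$
which proves the theorem. ∎

The rest of this appendix proves Proposition 1. Throughout, $m$ exceeds a large absolute constant. Periodic schedules are indexed by $\mathbb Z$, and totals are taken over one period of length $Q$.

We use one symmetry. If an arm is played at times $\cdots<t_i<t_{i+1}<\cdots$, then play $i$ has level at most $j$ exactly when $t_i-t_{i-j}\ge m$. So **reversing time preserves the number of plays at each level**. The same holds for a finite set of plays considered in isolation.

### B.2 Profiles that force a timetable

Fix integers $2\le n\le\bar n<m$ and a set $\Sigma\subseteq[n-1]$. For one arm, call a step *idle* if the arm is not played. A *block* is a maximal run of plays, and a *gap* is a maximal run of idle steps.

- A gap is *proper* if it has length $m-s$ with $s\in[n]$ and both adjacent blocks have length at least $n$. We call $s$ its *overlap*.
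- A proper gap is *legal* if $s\in\Sigma$.
- A *fault* is a play above level $\bar n$, or an idle step outside every legal gap.

The first $n$ plays after a proper gap have levels $\max\{i,s\}$ for $i=1,\dots,n$. Call these plays *covered*.

**Lemma 3.** *Let $M\ge1$, $b:\Sigma\to[-M,M]$ and $\Lambda=6m^6M$. There is a non-increasing profile $g$, with $|g|\le10m^7M$ and $g(j-1)\ge g(j)+1$ for $2\le j\le n$, whose total reward in any periodic schedule is at most*
$$\Lambda Q+\sum_{\text{legal gaps}}b(s)-M\cdot\#\{\text{faults}\}.$$
*Equality holds if there are no faults.*

*Proof.* Define
$$h(j)=\sum_{q=1}^{m-j}\frac1{\min\{n,m-q\}}\quad(j\le n),\qquad h(j)=0\quad(j>n).$$
Then $h(n)=(m-n)/n$, and $h(j-1)-h(j)=1/(j-1)$ for $2\le j\le n$. Downward induction on $s$ gives
$$\sum_{i=1}^nh(\max\{i,s\})=m-s\qquad(s\in[n]). \tag{4}$$

**A charging scheme.** Let a play at step $t$ have level $j\le n$. It sends $1/\min\{n,m-q\}$ to each idle step $v\in(t-m,t)$, where $q$ counts the idle steps in $[v,t]$. In total it sends $h(j)$.

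Fix an idle step $v$ that receives something. Let $j^*=\min\{n,m-q\}$ for its last sender. That sender has level at most $j^*$, so $v$ has at most $j^*$ senders. Each sends at most $1/j^*$. Thus $v$ receives at most 1, with equality only if there are exactly $j^*$ senders and all send $1/j^*$. Otherwise $v$ receives at most $1-m^{-2}$.

Call an idle step *tight* if it receives 1 both in this scheme and in its time reversal. If $\sigma$ idle steps are not tight, averaging the two schemes gives
$$\sum_{\text{plays}}(1+h(j))\le Q-\frac{\sigma}{2m^2}. \tag{5}$$

**Tight gaps.** Suppose every step of a gap is tight. Then the gap is shorter than $m$. For each of its steps, the senders are the first $j^*$ plays after the gap. In particular, the first of those plays has level at most $n$.

If such a gap has length at least $m-n$, it is proper. To see this, take its $(m-n)$-th last step $v$. The first play after the gap sends $1/n$ to $v$, so $v$ has $n$ senders. They must fill the remaining $n$ steps of $[v,v+m)$. Time reversal handles the preceding block.

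Next consider a play of level $j<n$. It sends $1/j$ to the earliest idle step $v$ of its window. If the gap containing $v$ is tight, the first play after that gap also sends $1/j$, and so has the same value $q=m-j$. The gap is then proper and our play is covered. Hence the number $Y$ of uncovered plays below level $n$ satisfies $Y\le m\sigma$.

**Selecting the legal gaps.** Extend $b$ by $b(s)=-m^2M$ on $[n]\setminus\Sigma$. Define
$$f(n)=\frac{b(n)}n,\qquad f(s-1)=f(s)+\frac{b(s-1)-b(s)}{s-1}\quad(2\le s\le n).$$
Set $f=0$ on $(n,\bar n]$ and $f=-M$ above $\bar n$. Then $|f|\le2m^3M$, $f(n)\le-mM$, and $\sum_{i\le n}f(\max\{i,s\})=b(s)$.

A proper gap that is not legal contributes at most $-mM$ to $\sum f$, through its covered plays. All but at most $\sigma+Y$ of the improper gaps are followed by an uncovered play of level $n$, which also contributes at most $-mM$. A gap contains at most $m$ tight steps, so the number of idle faults is at most $\sigma$ plus $m$ times the number of gaps that are not legal. Each remaining fault contributes $-M$. Therefore
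$$\sum_{\text{plays}}f(j)\le\sum_{\text{legal gaps}}b(s)-M\,\#\{\text{faults}\}+M\sigma+mM(\sigma+Y)+2m^3MY .$$
The last three terms total at most $3m^4M\sigma$.

Take $g=\Lambda(1+h)+f$. Adding $\Lambda$ times (5) proves the inequality. When there are no faults, equality follows from (4). The function $h$ drops by at least $1/m$ at each step from level 1 to level $n+1$, and $f$ is non-increasing beyond that. This gives the stated monotonicity. The bound on $|g|$ follows from $1+h\le m$. ∎

**Proposition 1 for $2\le K\le16$.** Give arm 1 the profile of Lemma 3 with $n=\bar n=\lfloor m/2\rfloor$, $\Sigma=[n-1]$, $b=0$ and $M=1$. Give the other arms reward 0. For each $s$ with $n/2\le s<n$, alternating blocks of length $n$ with gaps of length $m-s$ is optimal. That schedule plays $(1,s)$ with frequency at least $1/8$. These pairs form $\mathcal J$.

From now on, $K\ge17$.

### B.3 The standard schedules

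Set
$$u=\lfloor m/10^{202}\rfloor,\qquad k=\min\{K-15,\lfloor u/2\rfloor\},\qquad N=3u .$$
There are $k\ge2$ *candidates*, numbered $1,\dots,k$. There are fifteen *walls*: two *pistons* $A_c,B_c$ and one *spacer* $S_c$ for each $c\in[5]$. Any other arms are *unused*.

For each $a\in[k]$ and each integer $e\in(u,2u]$ we define a *standard schedule*. It consists of sweeps of the form
$$A_1\,[P]\,B_1\,S_1\ \ A_2\,[R]\,B_2\,S_2\ \ A_3\,[X]\,B_3\,S_3\ \ A_4\,[Z]\,B_4\,S_4\ \ A_5\,[F]\,B_5\,S_5 .$$
Each wall symbol is one block. The bracketed intervals are *chambers*, which hold candidate plays. We identify $P,R,X,Z,F$ with $c=1,\dots,5$. The size $w_c(t)$ of chamber $c$ in sweep $t$ is as follows.

| $t\bmod 8$ | $P$ | $R$ | $X$ | $Z$ | $F$ |
|---|---|---|---|---|---|
| 0 | $k-1$ | 0 | $2a$ | $N$ | 1 |
| 1 | $k-1$ | 1 | $2a$ | $N$ | 0 |
| 2 | $k-1$ | 0 | 0 | 0 | 0 |
| 3 to 7 | 0 | 0 | 0 | 0 | 0 |

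**Positions.** Assign to the forty pairs $(c,t)\in[5]\times\mathbb Z_8$ the distinct numbers $y_{c,t}=10^{5i}u$, for $i=1,\dots,40$. Use $i=1,38,39,40$ for $(Z,1),(X,1),(F,0),(Z,0)$ respectively, and assign the others arbitrarily. Put $D=y_{Z,0}-y_{Z,1}\le m/100$. Chamber $c$ of sweep $t$ starts at step
$$p_c(t)=t(m+D)+10cD+y_{c,t}+e\cdot\mathbb 1[c=Z,\ t\equiv1\text{ or }2\ (\mathrm{mod}\ 8)].$$
Piston $A_c$ plays the $3D$ steps before the chamber, and $B_c$ plays the $3D$ steps after it. The spacers fill the rest.

Write $y_{6,t}=y_{1,t+1}$. Let $\kappa_c=4D$ for $c\le4$, and $\kappa_5=m-45D$. Up to *offsets* of absolute value at most $5u$, the gap that follows a wall's block in sweep $t$ has length
$$\begin{aligned}A_c,B_c:&\quad m-2D+y_{c,t+1}-y_{c,t},\\ S_c:&\quad m+D-\kappa_c+y_{c,t+1}-y_{c+1,t}.\end{aligned} \tag{6}$$
So a gap's length determines $t\bmod8$, which we call its *phase*.

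**Parameters for Lemma 3.** For each wall, let $\Sigma$ be the set of values $m-(\text{gap length})$ over all standard schedules. We choose $n$ and $\bar n$ so that $\Sigma\subseteq[n-1]$ and the standard schedules have no faults.

For pistons take $n=\bar n=3D$. Successive blocks start $m+d$ steps apart. Here $d=e$ for the pistons of $Z$ in phase 0, and $D/2<d<3D$ in every other case. The overlap $3D-d$ therefore lies in $[n-1]$.

For spacers take $\bar n=m-1$. Up to offsets, the block of $S_c$ in sweep $t$ has length $\kappa_c+y_{c+1,t}-y_{c,t}<m$. The next overlap is $\kappa_c-D+y_{c+1,t}-y_{c,t+1}>0$.

- For $c\in\{1,2,5\}$, take $n=\kappa_c-D/2$. It exceeds every overlap and is below every block length.
- For $c=3$, take $n=4D+y_{Z,1}-y_{X,1}$. The shortest block, in sweep 1, has length $n+e-2a>n$. The largest overlap, after sweep 0, is $n-2a$.
- For $c=4$, take $n=4D+y_{F,0}-y_{Z,0}-N$. The shortest block, in sweep 0, has length $n$. The largest overlap, after sweep 0, is $n-e$.

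### B.4 Filling the chambers

An *episode* consists of the chambers of sweeps 0, 1 and 2. Subscripts denote the sweep. In time order they are
$$P_0,\quad \underbrace{X_0,Z_0,F_0}_{\text{room }0},\quad P_1,\quad \underbrace{R_1,X_1,Z_1}_{\text{room }1},\quad P_2 .$$
Each room has $J=N+2a+1$ steps. The episode has $\omega=3(k-1)+2J$ steps, and $\omega+1\le10u$. In the *standard filling*, candidate $a$ plays both rooms, and every other candidate plays once in each of $P_0,P_1,P_2$. Standard schedules use this filling in every episode.

Call two steps *close* if they differ by less than $m$. Consider a step in chamber $c$ and a later step in chamber $c'$.

- They are close if they are in the same sweep, or in consecutive sweeps with $c'<c$. In these cases both lie in one gap of a wall.
- They are not close if they are in consecutive sweeps with $c'>c$, or at least two sweeps apart. In these cases two blocks of $B_c$ separate them.
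- For consecutive sweeps with $c'=c$, steps of $P$ or $X$ are not close, because the chamber's start advances by more than $m+D/2$. The $i$-th step of $Z_1$ is close to the $i'$-th step of $Z_0$ exactly when $i'>i+e$.

These facts use only the order of the walls, the legality of their gaps, the chamber sizes, and the gap lengths of the pistons $A_c$.

In the standard filling, all plays in $P$ are fresh. Candidate $a$ has levels $1,\dots,J$ in room 0 and level $J+1$ in $R_1$. Its $i$-th play in $X_1$ has level $N+2+i$. Its $i$-th play in $Z_1$ has level
$$2a+2+\max\{i,N-e\}. \tag{7}$$
None of these levels exceeds $N+2a+2$.

Give candidate $v$ the profile $g_v(j)=-m^5+m^2\phi_v(j)-j$, where
$$\phi_v(j)=\begin{cases}2k+v,&j=1,\\0,&2\le j\le N+2v+2,\\-7k,&j>N+2v+2.\end{cases}$$
This profile drops by at least 1 at every level and stays within $m^3$ of $-m^5$.

**Lemma 4.** *Among all assignments of candidates to an episode considered in isolation, the standard filling has the largest reward.*

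*Proof.* Steps in one sweep are mutually close, so each candidate has at most three fresh plays. Define the *deficit* of a filling as $3\sum_v(2k+v)-\sum_{\text{plays}}\phi$. The standard filling has deficit $2(2k+a)\le6k$.

Take any filling whose deficit is no larger. No play has $\phi=-7k$. Each missing fresh play costs more than $2k$, so at most two are missing in total. The closeness rules give two further facts.

- A candidate that enters room 0 has no fresh play in $P_1$, and at most one in room 1 and $P_2$ together. A candidate that enters room 1 has no fresh play in $P_2$. So entering a room loses at least one fresh play.
- A candidate that plays $F_0$ and enters room 1 has only one fresh play. The same holds for a candidate that plays $R_1$ and enters room 0.

Also, a candidate $v$ that plays a whole room reaches level $J$, which forces $v\ge a$.

At most two candidates enter the rooms. If two do, each loses exactly one fresh play. The one that plays $F_0$ avoids room 1. The other then plays all of room 1, including $R_1$, and so avoids room 0. Each plays a whole room, so both indices are at least $a$. They are distinct, so the deficit exceeds $2(2k+a)$, a contradiction.

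Hence one candidate $v\ge a$ plays both rooms and loses $2(2k+v)$. This forces $v=a$, and every other candidate has three fresh plays. The filling is standard.

Any other filling thus loses at least $m^2$ in the term $m^2\phi$. It can gain at most $\omega^2<m^2$ in the term $-j$. ∎

**Bonuses for the walls.** By (7), the reward of the standard filling can be written as $-b_X(a)-b_Z(e)$, where
$$b_Z(e)=\sum_{i=1}^N\max\{i,N-e\}-N^2\in[-m^2,0]$$
and $b_X(a)$ does not depend on $e$. Moreover,
$$0\le b_X(a)\le\omega(m^5+m^3)+m^2\le(\omega+1)(m^5-m^3)\le m^6. \tag{8}$$

Apply Lemma 3 to each wall with $M=m^7$ and the following bonuses.

- A phase-7 gap of $B_X$ has offset $2a$ and gets bonus $b_X(a)$.
- A phase-0 gap of $A_Z$ has offset $e$ and gets bonus $b_Z(e)$.
- All other legal gaps get bonus 0.

Give unused arms the constant reward $-M$, and count their plays as faults.

In every standard schedule the bonuses cancel the candidates' rewards. Its average reward is therefore exactly $15\Lambda$. It remains to show that no periodic schedule does better.

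### B.5 Local rigidity

In an arbitrary periodic schedule, a *mark* is a legal phase-7 gap of $B_X$. We locate a mark at its first step. Its length determines a value of $a$, and hence of $\omega$. Distinct marks are more than $m$ steps apart.

A mark is *quiet* if, within distance $50m$ of it, there are no faults and at most $10^4u$ candidate plays.

**Lemma 5.** *Each quiet mark can be assigned an interval within distance $6m$ of it, with disjoint intervals for distinct marks. The interval contains at least $\omega$ candidate plays. If it contains exactly $\omega$, then, up to time reversal, they occupy an episode with parameters $(a,e)$ for some $e$, and the interval contains a gap of $A_Z$ with bonus $b_Z(e)$.*

*Proof.* **The walls have a cyclic order.** Near the mark, every gap is shorter than $m$, while two blocks of one wall and the gap between them span more than $m$ steps. So the blocks of any two walls alternate. The fifteen walls therefore appear in a fixed cyclic order.

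Piston blocks have length exactly $3D$, so a sweep measured from a piston lasts between $m$ and $1.03m$ steps. We use only the 30 sweeps on either side of the mark.

**A relation among gap lengths.** Let $\lambda_W(t)$ be the length of the $t$-th block of wall $W$, and $\gamma_W(t)$ the length of the gap after it. Suppose the next wall block is the $t$-th block of $W'$, with $z(t)$ candidate plays in between. Then
$$\gamma_W(t)+\lambda_W(t+1)+z(t+1)=z(t)+\lambda_{W'}(t)+\gamma_{W'}(t). \tag{9}$$

Let $W_0$ and $W_{q+1}$ be successive pistons, with spacers $W_1,\dots,W_q$ between them, where $0\le q\le5$. Sum (9) for the pairs $(W_i,W_{i+1})$ at indices $t-i$. The block lengths cancel, and
$$\gamma_{W_0}(t)-\gamma_{W_{q+1}}(t-q)=\sum_{i=1}^q\big[\gamma_{W_i}(t-i+1)-\gamma_{W_i}(t-i)\big] \tag{10}$$
holds with error at most $6\cdot10^4u$.

Substitute (6), using the phase of each gap. The constants cancel, and the offsets add at most $60u$ to the error. What remains is an integer combination of the $y_{c,\tau}$, with coefficients at most 12 in absolute value, whose magnitude is below $10^5u$. The numbers $y_{c,\tau}/u$ are distinct positive powers of $10^5$, so every coefficient is zero. Thus (10) is an identity in the symbols $y_{c,\tau}$.

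**The order is standard.** Call the symbols $y_{c,\cdot}$ *row* $c$. A piston of chamber $c$ contributes to (10) a nonzero term in row $c$ only. A spacer $S_c$ contributes either zero, or nonzero terms in exactly the rows $c$ and $c+1$ modulo 5.

So successive pistons of different chambers have a spacer between them. The cyclic order contains at least five such changes of chamber, and there are only five spacers. Hence there are exactly five changes, each with one spacer, and $A_c$ is adjacent to $B_c$ for each $c$. Comparing rows shows that $S_c$ lies between the pistons of chambers $c$ and $c+1$.

After reversing time if necessary, the order is therefore the standard one, except that some pairs $A_c,B_c$ may be swapped. Let each sweep begin with the first piston of chamber $P$.

**The phases are standard.** With $q=0$, (10) shows that $A_c$ and $B_c$ have the same phase $\tau_c(t)$ after sweep $t$. Now take $c\le4$ and $q=1$. Let $\sigma$ and $\sigma'$ be the phases of $S_c$ after sweeps $t$ and $t-1$. Write $\tau=\tau_c(t)$ and $\tau'=\tau_{c+1}(t-1)$. Rows $c$ and $c+1$ of (10) read
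$$y_{c,\tau+1}-y_{c,\tau}=y_{c,\sigma+1}-y_{c,\sigma'+1},\qquad y_{c+1,\tau'+1}-y_{c+1,\tau'}=y_{c+1,\sigma}-y_{c+1,\sigma'} .$$
Hence $\sigma=\tau$ and $\sigma'=\tau'=\tau-1$. All pistons thus share one phase, which advances by one per sweep.

Number the sweeps so that the mark follows the block of $B_X$ in sweep $-1$. The phase after sweep $t$ is then $t\bmod8$ for $|t|\le20$.

Assign sweeps $-4,\dots,3$ to the mark. They lie within distance $6m$ of it. Any other quiet mark within $12m$ sees the same order of walls and is a multiple of eight sweeps away. So the assigned intervals are disjoint.

**The chambers are large enough.** Let $z_c(t)$ count the candidate plays between $A_c$ and $B_c$ in sweep $t$. Let $w_c(t)$ be the sizes in the table for the mark's value of $a$.

If $A_c$ precedes $B_c$, then (9) gives $z_c(t+1)-z_c(t)=\gamma_{B_c}(t)-\gamma_{A_c}(t)$. A piston's offset is determined by its phase, except for $B_X$ in phases 7 and 1 and the pistons of $Z$ in phases 0 and 2. The offset of $B_X$ in phase 7 is that of the mark. So for $-4\le t\le2$,
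$$z_c(t+1)-z_c(t)=w_c(t+1)-w_c(t),\qquad (c,t)\notin\{(X,1),(Z,0),(Z,2)\}.$$
Since $z_c\ge0$, this gives $z_c(t)\ge w_c(t)$ in every assigned sweep. For $z_Z(1)$ use the increment from sweep 1 to sweep 2. For all other nonzero entries of the table, start from sweep $-1$.

If $A_c$ and $B_c$ are swapped, these increments change sign. Then $z_c$ is constant on sweeps $-4,\dots,-1$, and its first change is a drop by $\max_tw_c(t)$. Its total over the assigned sweeps is therefore at least $4\max_tw_c(t)$. This exceeds the total of $w_c$, which has at most three nonzero entries.

The interval thus contains at least $\omega$ candidate plays. Equality forces $z_c=w_c$, no swapped pair, and no other candidate play. Let $e$ be the offset of the gap of $A_Z$ after sweep 0. The other pistons $A_c$ have no offsets, so the closeness rules of B.4 hold with this $e$. ∎

### B.6 Proof of Proposition 1

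By Lemma 3, the total reward of any periodic schedule, minus $15\Lambda Q$, is at most
$$\sum_{\text{marks}}b_X+\sum_{\substack{\text{legal phase-0}\\ \text{gaps of }A_Z}}b_Z+\sum_{\text{candidate plays}}g-M\,\#\{\text{faults}\}. \tag{11}$$
Only the first sum is positive. We pay for each mark from the other terms, using no amount twice. Every candidate play has reward at most $-(m^5-m^3)$.

**Quiet marks.** If the mark's interval has more than $\omega$ candidate plays, reserve the first $\omega+1$. They pay for the mark by (8).

If it has exactly $\omega$, reserve them together with the gap of $A_Z$ from Lemma 5. Plays outside the episode can only lower the reward of these plays. By time reversal and Lemma 4, that reward is at most $-b_X(a)-b_Z(e)$. So the mark is paid for again.

In both cases, at most $10u$ plays are reserved, all within $6m$ of the mark.

**Marks near a fault.** Each fault gives $M/101\ge m^6$ to each of the at most 101 marks within distance $50m$. By (8), this pays for those marks.

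**All other marks.** Such a mark has more than $10^4u$ candidate plays within distance $50m$. At most 113 marks lie within $56m$ of it, so at most $1130u$ of those plays are reserved. Each unreserved play gives $(m^5-m^3)/101$ to every mark within $50m$. Our mark receives more than $10u(m^5-m^3)$, which suffices by (8).

These payment rules are invariant under shifting the schedule by a period, so (11) is at most zero. Every standard schedule is therefore optimal.

Finally, let
$$\mathcal J=\{(a,\ 2a+2+N-e):a\in[k],\ u<e\le2u\}.$$
It has $ku$ elements, which is at most $m^2$ and at least a constant multiple of $m\min\{K,m\}$. By (7), the standard schedule with parameters $(a,e)$ plays the corresponding pair at least $N-e\ge u$ times in each period of $8(m+D)\le9m$ steps. This frequency is at least an absolute constant.

Candidate profiles drop by at least 1 at every level, and all profiles are non-increasing and bounded in absolute value by $10m^{14}$. This proves Proposition 1 and completes the proof of Theorem 2. ∎
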